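# Sharp Constants for Learning-Based Compressive Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\mathbf x\in\mathbb C^p$ is often measured by keeping $n$ of its coefficients in an orthonormal basis, with the index set chosen from a constraint set $\mathcal A$ using $m$ training signals. Baldassarre et al. bounded the energy lost by empirical risk minimization, relative to the best index set, by a quantity with leading term $\sqrt{2\log|\mathcal A|/m}$. Arguments from principal component analysis give $\sqrt{n/m}$. In this paper, we ask how small the loss can be made by any learning rule. For every constraint set, we construct a rule with leading term $C_*\sqrt{n/m}$, where $C_*\approx0.376$, and we exhibit constraint sets on which no rule improves on a constant $\underline C\approx0.371$. In the absence of constraints, we determine the optimal constant exactly at every sampling rate. It is approximately $0.276$ at low rates, and is attained by drawing one random index from each training signal and sorting the counts. We show that empirical risk minimization attains neither constant.

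## I. Introduction

Many acquisition systems, including those in magnetic resonance imaging and Fourier optics, produce measurements
$$\mathbf b=\mathbf P_\Omega\boldsymbol\Psi\mathbf x,$$
where $\boldsymbol\Psi\in\mathbb C^{p\times p}$ is unitary and $\mathbf P_\Omega$ keeps the $n$ entries indexed by $\Omega$. The basis is fixed by the hardware, while $\Omega$ is left to the designer.

Baldassarre et al. [1] proposed to learn $\Omega$ by maximizing the energy captured in a set of training signals. Their main theorem bounds the loss of this choice on new signals, for every signal distribution. Training signals must be fully sampled and are therefore costly, which leads to the question studied here: *How many are needed, and does maximizing the training energy make the best use of them?*

### A. Problem Statement

The training signals $\mathbf x_1,\dots,\mathbf x_m$ and the test signal $\mathbf x$ are independent, with an unknown common distribution $\mathbb P$ on the unit sphere. The constraint set $\mathcal A$ is any non-empty family of $n$-subsets of $[p]=\{1,\dots,p\}$. For $\theta\in\mathbb R^p$, write
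$$\theta(S)=\sum_{i\in S}\theta_i,\qquad \mathrm{gap}_\theta(\Omega)=\max_{\Omega'\in\mathcal A}\theta(\Omega')-\theta(\Omega).$$
Let $\mu_i=\mathbb E|(\boldsymbol\Psi\mathbf x)_i|^2$, and let $\Omega^*$ maximize $\mu(\Omega)$ over $\mathcal A$.

A *rule* maps the training signals to some $\hat\Omega\in\mathcal A$, possibly using randomness. Its loss $\Delta_n=\mathrm{gap}_\mu(\hat\Omega)$ is the excess mean squared error of the linear decoder $\boldsymbol\Psi^*\mathbf P_{\hat\Omega}^T\mathbf b$. *Empirical risk minimization* (ERM) maximizes the average training energy. By [1, Thm. 3], it satisfies
$$\Delta_n\le\sqrt{\frac2m\Big(\log|\mathcal A|+\log\frac2\eta\Big)}\tag{1}$$
with probability at least $1-\eta$.

**Notation:** We set $\epsilon=\sqrt{n/m}$ and $\|v\|_{(k)}=\max_{|S|\le k}\sum_{i\in S}|v_i|$. The variable $Z$ is standard normal, with density $\varphi$ and tail $Q(z)=\Pr[Z>z]$. We write $\varsigma(z)=1/(1+e^{-z})$, and $d(\cdot\|\cdot)$ for binary relative entropy. Asymptotic notation refers to the limit $n\to\infty$, $m/n\to\infty$, and is uniform in $\mathbb P$.

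### B. Related Work

**Learning-based Subsampling:** Bounds of the form (1) also appear in [2] and, for general decoders, in [3]. Since $\mathbf P_\Omega^T\mathbf P_\Omega$ is a rank-$n$ projection, the uniform bounds for principal component analysis in [4], [5] already allow $\log|\mathcal A|$ to be replaced by $O(n)$. We take this stronger bound as the benchmark, and recall it with leading constant $1$ in (4). When the signals are basis vectors, the problem is a case of the one studied in [6].

**Minimax Selection:** For linear optimization with Gaussian noise, Yang and Yuan [7] locate the minimax regret between $1-1/\sqrt2$ and $2$ times the Gaussian width, and find exact local constants in fixed dimension. Kontorovich and Pinelis [8] obtain a lower bound with an exact constant for agnostic classification, built from separate binary decisions. Least favorable configurations with two levels are classical in ranking and selection; see [9] for recent work. To our knowledge, leading constants were not known for the present problem.

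**Techniques:** Several of our tools are borrowed. Randomly rounding the observations is due to Schlag [10]; see also [11]. Posterior sampling combined with minimax duality is familiar from bandit problems [12], [13]. Our amplification step uses Laplace noise as in [14], in the spirit of the blowing-up lemma [15]. Our converse uses the soft-covering method [16].

### C. Contributions

- For every $\mathcal A$, we give a rule with a high-probability bound whose leading term is $C_*\epsilon$. The main ingredient is a sharp inequality for the scalar Gaussian channel.
- We show that no bound of this form, valid for all $\mathcal A$, can lower $C_*$ by as much as two percent.
- When $\mathcal A$ contains all $n$-subsets, we find the exact constant, together with a sorting rule that attains it.
- We show that ERM is strictly suboptimal in both settings.

| Coefficient of $\sqrt{n/m}$ for $n\le p/10$ | Worst constraint set | No constraints |
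|---|---|---|
| Benchmark (4) | 1 | 1 |
| Lower bound for ERM | 0.57 | 0.385 |
| Upper bound for our rules | 0.376 | 0.276 |
| Lower bound for all rules | 0.371 | 0.276 |

The last two rows are rounded numerical values of the explicit formulas (5), (9) and (11). The theorems are stated and proved in terms of those formulas.

### D. Organization of the Paper

Section II develops the rules. Section III proves the generalization bounds and their converses, and Section IV discusses what remains open.

## II. Learning-Based Subsampling Strategies

### A. Motivation

Let $\hat\mu$ be the average of $m'$ independent random probability vectors with mean $\mu$. Then
$$\mathbb E\|\hat\mu-\mu\|_2^2\le1/m',\qquad\text{and hence}\qquad\mathbb E\|\hat\mu-\mu\|_{(k)}\le\sqrt{k/m'}.\tag{2}$$
If $F$ is $1$-Lipschitz in $\ell_1$, McDiarmid's inequality [17] gives
$$\Pr[F(\hat\mu)\ge\mathbb EF(\hat\mu)+t]\le e^{-m't^2/2}.\tag{3}$$
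Take $\hat\mu$ to be the vector of average training energies. The loss of ERM is at most $F(\hat\mu)=\max_{\Omega\in\mathcal A}(\hat\mu-\mu)(\Omega)-(\hat\mu-\mu)(\Omega^*)$. Thus, with probability at least $1-\eta$,
$$\Delta_n\le\sqrt{n/m}+\sqrt{2\log(1/\eta)/m}.\tag{4}$$

We depart from ERM in two ways.

**Index Draws:** We replace each $\mathbf x_j$ by one random index, equal to $i$ with probability $|(\boldsymbol\Psi\mathbf x_j)_i|^2$. The draws are independent with law $\mu$, whatever $\mathbb P$ is. Without constraints, our rule is *count sorting*: keep the $n$ indices drawn most often, breaking ties arbitrarily.

**Posterior Sampling:** Place a finitely supported prior on $\mu$, and sample $\hat\Omega$ from the posterior law of $\Omega^*$. Let $T$ be the indicator vector of $\Omega^*$, let $\pi$ be its posterior mean, and let $\hat\mu$ now be the empirical distribution of the draws. Since $\mathbb E\langle\hat\mu,T-\pi\rangle=0=\mathbb E\langle\hat\mu-\mu,T\rangle$ and $\mathbb E\|\pi-T/2\|_2^2=n/4$, we have
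$$\mathbb E\Delta_n=\mathbb E\langle\mu,T-\pi\rangle=\mathbb E\langle\hat\mu-\mu,\pi-T/2\rangle\le\epsilon/2.$$

The prior is removed by the minimax theorem [18]. It states that, for continuous affine functions $R_\theta$ on a compact convex set, $\min_\chi\sup_\theta R_\theta(\chi)$ equals the supremum over finitely supported priors of $\min_\chi\mathbb E R_\theta(\chi)$. Hence, for all $n,m$ and $\mathcal A$, some rule has $\mathbb E\Delta_n\le\epsilon/2$ for every $\mathbb P$. We next refine this argument, using the fact that the relevant counts are nearly Gaussian.

### B. Selection under Gaussian Noise

For $q\in(0,1)$ and $\delta>0$, let $T\sim\mathrm{Bernoulli}(q)$ be independent of $Z$, and set $Y_\delta=\delta T+Z$. Define
$$r(y)=\Pr[T=1\mid Y_\delta=y]=\varsigma\Big(\log\tfrac q{1-q}+\delta y-\tfrac{\delta^2}2\Big)$$
and $\mathrm{mmse}(q,\delta)=\mathbb E[r(Y_\delta)(1-r(Y_\delta))]$. Our constant is
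$$C_*=\sup_{q,\delta}\frac{\delta\,\mathrm{mmse}(q,\delta)}{\sqrt q}.\tag{5}$$
Numerically, $C_*\approx0.376$, attained near $(q,\delta)=(0.25,1.7)$. Comparison with the best linear estimator gives $\mathrm{mmse}\le v/(1+\delta^2v)$ with $v=q(1-q)$, and hence $C_*\le1/2$.

**Lemma 1.** *(Two-point priors are extremal) Let $T\in\{0,1\}$ and a bounded real variable $\theta$ have any joint law, and let $Z$ be independent of them. Put $Y=\theta+Z$, $\pi(Y)=\mathbb E[T\mid Y]$ and $q=\mathbb ET$. Then*
$$\mathbb E[Z\pi(Y)]\le\max_{\delta>0}\delta\,\mathrm{mmse}(q,\delta)\le C_*\sqrt q.$$

*Proof.* For $q\in\{0,1\}$, both the left side and the mmse vanish. Otherwise, $\delta\,\mathrm{mmse}(q,\delta)$ is positive and tends to zero as $\delta\to0$ or $\delta\to\infty$. Fix a maximizer $\delta$, and let
$$h(y)=(1-q)\varphi(y)r(y)=q\varphi(y-\delta)(1-r(y)).$$
Then $\mathrm{mmse}=\int h$, and differentiation gives
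$$r'=\delta r(1-r),\qquad h'=(\delta(1-r)-y)h,\qquad\partial_\delta h=(1-r)(y-\delta)h.$$
In particular, $\partial_\delta h=-h'-yrh$, so stationarity in $\delta$ reads $\int(1/\delta-yr)h=0$.

Define $s(y)=h(y)^{-1}\int_{-\infty}^y(1/\delta-ur(u))h(u)\,du$. Both $sh$ and $(1-s)h$ vanish at $\pm\infty$, and
$$(sh)'=(1/\delta-yr)h,\qquad((1-s)h)'=\big((\delta-y)(1-r)-1/\delta\big)h.$$
Each derivative changes sign exactly once, from positive to negative. Therefore $0\le s\le1$.

Choose functions $A_0,A_1$ with $A_0'=\delta(1-s)r\ge0$ and $A_1'=\delta s(1-r)\ge0$, and put $w(u)=u-\delta s(u)$. The formula for $(sh)'$ gives $w'=\delta(ur-us+\delta s(1-r))$. It follows that
$$rA_1'+(1-r)A_0'=r',\qquad(rw)'=uA_0',\qquad((1-r)w)'=(\delta-u)A_1'.$$
For $t\in\{0,1\}$, let $G_t(z,u)=zA_t(u)+(t-r(u))w(u)$. Then $\partial_uG_t=(z+\delta t-u)A_t'(u)$, and so
$$G_t(z,u)\le G_t(z,z+\delta t)\quad\text{for all }z,u.\tag{6}$$

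Now set $U=U(Y)=r^{-1}(\pi(Y))$. The derivative of $U$ is bounded, because $\delta U'(y)=\mathbb E[\theta\mid Y=y,T=1]-\mathbb E[\theta\mid Y=y,T=0]$. Since $\mathbb E[T\mid Y]=r(U)$, we have $\mathbb E[(T-r(U))w(U)]=0$. Two Gaussian integrations by parts then give
$$\mathbb EG_T(Z,U)=\mathbb E[A_T'(U)U'(Y)]=\mathbb E[r'(U)U'(Y)]=\mathbb E[Z\pi(Y)].$$
The same calculation with $\theta=\delta T$, for which $U=Y_\delta$, gives $\mathbb EG_T(Z,Z+\delta T)=\mathbb Er'(Y_\delta)=\delta\,\mathrm{mmse}(q,\delta)$. The lemma follows from (6). ∎

**Lemma 2.** *(Gaussian selection) Fix $H\subseteq[p]$, numbers $\sigma_i>0$ for $i\in H$, and the entries of $\theta\in\mathbb R^p$ outside $H$. Let $Y_i=\theta_i+\sigma_iZ_i$ for $i\in H$, with independent standard normal $Z_i$. There is a randomized map $\chi:\mathbb R^H\to\mathcal A$ such that, for all $\theta_H\in\mathbb R^H$,*
$$\mathbb E\,\mathrm{gap}_\theta(\chi(Y))\le C_*\sqrt n\,\|\sigma\|_2.$$

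*Proof.* Randomized maps form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^H)^{\mathcal A}$, on which each risk is continuous and affine. By the minimax theorem, it suffices to treat a finitely supported prior.

Let $T$ be the indicator vector of an optimal set for $\theta$, and let $\pi=\mathbb E[T\mid Y]$. Posterior sampling has risk $\sum_i\mathbb E[\theta_i(T_i-\pi_i)]$, in which the terms with $i\notin H$ vanish. For $i\in H$, substitute $\theta_i=Y_i-\sigma_iZ_i$ and apply Lemma 1 conditionally on the other observations $Y_{-i}$. This gives
$$\mathbb E[\theta_i(T_i-\pi_i)]=\sigma_i\mathbb E[Z_i\pi_i]\le C_*\sigma_i\,\mathbb E\sqrt{\mathbb E[T_i\mid Y_{-i}]}\le C_*\sigma_i\sqrt{\mathbb ET_i}.$$
We conclude by the Cauchy–Schwarz inequality and $\sum_iT_i=n$. ∎

### C. A Rule for Arbitrary Constraints

Lemma 2 assumes Gaussian noise of known variance, and controls only the mean loss. The following rule removes these restrictions.

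**Algorithm 1** (parameter $0<\xi<1/10$).

1. Split the index draws into three blocks of sizes $m_0=\lceil\xi m\rceil$, $m_1=m-2m_0$ and $m_0$. Let $\tilde\mu$ and $\bar\mu$ be the empirical distributions of the first two.
2. Set $k=n/\xi^6$, $H=\{i:\tilde\mu_i\ge1/k\}$ and $\sigma_i=\sqrt{\tilde\mu_i/m_1}$ for $i\in H$. Take $\chi$ from Lemma 2, with $\theta_i=\tilde\mu_i$ outside $H$.
3. Generate $\lceil e^{2\xi^3n}\rceil$ candidates $\chi(\bar\mu_H+W)$, using fresh randomness each time. The entries of $W$ are independent with density $e^{-|w|/b}/(2b)$, where $b=\xi\epsilon/k$.
4. Return the candidate containing the most draws from the third block.

## III. Generalization Bounds

We use three standard facts.

- A binomial variable with mean $\lambda$ has fourth central moment at most $\lambda+3\lambda^2$.
- Non-decreasing functions of two distinct multinomial counts have non-positive covariance [19].
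- A $\mathrm{Poisson}(\lambda)$ variable can be coupled with $\lambda+\sqrt\lambda Z$ so that their mean absolute difference is at most $1$.

The third follows from [20], by which a sum of independent centered variables $X_j$ with total variance $\sigma^2$ is within Wasserstein-1 distance $\sum_j\mathbb E|X_j|^3/\sigma^2$ of $\sigma Z$. One applies this to binomials and passes to the limit.

### A. Arbitrary Constraints

**Theorem 1.** *(Generalization bound for every constraint set) For each $\gamma>0$ there is $B_\gamma<\infty$ with the following property. For all $n,m,p,\mathcal A$ and $\eta\in(0,1)$, there is a rule such that, for every $\mathbb P$, with probability at least $1-\eta$,*
$$\Delta_n\le(C_*+\gamma)\sqrt{\frac nm}+B_\gamma\left(\frac nm+\sqrt{\frac{\log(2/\eta)}m}\right).$$

*Proof.* Fix $\xi$. Call an event *overwhelming* if it fails with probability at most $e^{-cn}$ whenever $n\ge B$ and $m/n\ge B$, where $c,B>0$ depend only on $\xi$. We show that Algorithm 1 has $\Delta_n\le(C_*+O(\xi))\epsilon$ with overwhelming probability, with an absolute implied constant.

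This suffices. In the remaining cases $n<B$, $m<Bn$ and $\eta<e^{-cn}$, the quantity $\epsilon$ is at most $\sqrt{B/m}$, $\sqrt B\,n/m$ and $\sqrt{\log(1/\eta)/(cm)}$, respectively. In those cases we use ERM and (4).

*Step 1 (First block).* Let $\theta$ equal $\mu$ on $H$ and $\tilde\mu$ elsewhere. We claim that, with overwhelming probability,
$$\|\theta-\mu\|_{(n)}\le2\xi\epsilon,\qquad\sum_{i\in H}\big|\sigma_i-\sqrt{\mu_i/m_1}\big|\le\frac{2k}{\sqrt{m_0m_1}}=o(\epsilon).\tag{7}$$
Let $J=\{i:\mu_i\le2/k\}$. Once $m_0\ge k$, Hölder's inequality and the fourth-moment bound give
$$\mathbb E\|(\tilde\mu-\mu)_J\|_{(n)}\le n^{3/4}\Big(\frac7{km_0^2}\Big)^{1/4}\le7^{1/4}\xi\epsilon.$$
For $i\notin J\cup H$ we have $\tilde\mu_i<\mu_i/2$, and so $|\tilde\mu_i-\mu_i|\le4(\frac34\mu_i-\tilde\mu_i)_+$. Moreover, $(\frac34\mu_i-\tilde\mu_i)_+\le(\tilde\mu_i-\mu_i)^2/\mu_i$, and at most $k$ indices lie outside $J$. Hence
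$$\mathbb E\sum_{i\notin J}\big(\tfrac34\mu_i-\tilde\mu_i\big)_+\le k/m_0=o(\epsilon).$$
Applying (3) to the functions in the last two displays proves the first part of (7).

For the second part, note that $|H|\le k$ and that $|\sqrt{\tilde\mu_i}-\sqrt{\mu_i}|\le\sqrt k\,|\tilde\mu_i-\mu_i|$ on $H$. By (2) and (3), $\|\tilde\mu-\mu\|_{(k)}\le2\sqrt{k/m_0}$ with overwhelming probability. This proves (7), and we now condition on a first block satisfying it.

*Step 2 (Gaussian input).* Put $\epsilon_1=(1+\xi)(C_*\sqrt{n/m_1}+\xi\epsilon)$, and for $y\in\mathbb R^H$ let
$$F(y)=\Pr[\mathrm{gap}_\theta(\chi(y+W))\le\epsilon_1].$$
Let $Y_i=\mu_i+\sigma_iZ_i$ for $i\in H$. We have $\mathrm{gap}_\theta\le\mathrm{gap}_{\theta+W}+\|W\|_1$ and $\mathbb E\|W\|_1\le\xi\epsilon$. Lemma 2 applied to $\theta+W$, followed by Markov's inequality, gives $\mathbb EF(Y)\ge\xi/2$. Consequently,
$$\Pr[F(Y)\ge\xi/4]\ge\xi/4.\tag{8}$$
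The form of the Laplace density gives $F(y)\le e^{\|y-y'\|_1/b}F(y')$. Thus $F$ is positive, and $b\log F$ is $1$-Lipschitz in $\ell_1$.

*Step 3 (Actual input).* Extending or truncating the second block to a $\mathrm{Poisson}(m_1)$ length makes its counts independent Poisson variables. It changes them by at most $\sqrt{m_1}$ in expected $\ell_1$ norm. Coupling each count in $H$ to a Gaussian and using (7), we obtain a coupling with
$$\mathbb E\|\bar\mu_H-Y\|_1\le m_1^{-1/2}+k/m_1+o(\epsilon)=o(\epsilon).$$
Let $G=b\log F(\bar\mu_H)$, and note that $b=\xi^7\epsilon/n=o(\epsilon)$. By (8) and Markov's inequality, $G\ge-o(\epsilon)$ with probability at least $\xi/8$. Then (3) forces $\mathbb EG\ge-o(\epsilon)$. Applying (3) to $-G$, we find that $G\ge-\xi^{10}\epsilon$ with overwhelming probability. Equivalently,
$$F(\bar\mu_H)\ge e^{-\xi^3n}.$$

*Step 4 (Validation).* On this event, some candidate has $\mathrm{gap}_\theta\le\epsilon_1$, except with probability $\exp(-e^{\xi^3n})$. By (7), that candidate has $\mathrm{gap}_\mu\le\epsilon_1+4\xi\epsilon$. Now apply (1) to the third block, with the candidates as the constraint set and failure probability $e^{-\xi^3n}$. For large $n$, the final selection loses at most a further $3\xi\epsilon$. Hence $\Delta_n\le\epsilon_1+7\xi\epsilon=(C_*+O(\xi))\epsilon$. ∎

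The leading term always improves on (4). It improves on (1) whenever $\log|\mathcal A|$ exceeds $C_*^2n/2\approx0.071n$. This covers the three examples in [1]: unconstrained sampling and multi-level sampling at rates of at most one half, and rooted subtrees of a sufficiently deep wavelet tree. For the last of these, $\log|\mathcal A|\sim n\log4$, so the coefficient falls from about $1.67$ to $0.376$.

### B. A Converse for Arbitrary Constraints

**Planted Model:** Fix $q$ and $\delta$, let $K=\lfloor n/q\rfloor\le p$, and put $\lambda=(m+m^{2/3})/K$. For $R\subseteq[K]$, set $\lambda_i=\lambda+\delta\sqrt\lambda\,\mathbf 1\{i\in R\}$ for $i\in[K]$. Under $\mathbb P_R$, the signal equals $\boldsymbol\Psi^*\mathbf e_i$ with probability proportional to $\lambda_i$.

We may suppose that the rule observes independent counts $N_i\sim\mathrm{Poisson}(\lambda_i)$. Indeed, their total is at least $m$ with probability $1-o(1)$, and a random ordering then supplies $m$ independent training signals. For any $\Omega'\in\mathcal A$ contained in $[K]$, comparing $\hat\Omega$ with $\Omega'$ gives
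$$\frac{\Delta_n}\epsilon\ge\frac\delta{\sqrt q}\cdot\frac{|\Omega'\cap R|-|\hat\Omega\cap R|}K-o(1).\tag{P}$$

Let $R$ contain each index of $[K]$ independently with probability $q$. Put $\pi_i=\Pr[i\in R\mid N_i]$, with $\pi_i=0$ outside $[K]$. The log-likelihood ratio of a count is $N_i\log(1+\delta/\sqrt\lambda)-\delta\sqrt\lambda$. Hence the i.i.d. triples $(\mathbf 1\{i\in R\},(N_i-\lambda)/\sqrt\lambda,\pi_i)$ converge in law to $(T,Y_\delta,r(Y_\delta))$.

With $q=1/4$, $\delta=1.7$ and $r=r(Y_\delta)$, define
$$\kappa=\mathbb E\,d\big(r\,\|\,\varsigma(6r-3)\big),\qquad\underline C=\frac\delta{\sqrt q}\Big(\mathrm{mmse}(q,\delta)-\frac\kappa6\Big).\tag{9}$$
Numerically, $\mathrm{mmse}\approx0.1107$, $\kappa\approx0.0097$ and $\underline C\approx0.371$.

**Theorem 2.** *(Near-optimality of $C_*$) Let $n\to\infty$, $m/n\to\infty$ and $p\ge4n$. For each $\gamma>0$, there are constraint sets for which every sequence of rules satisfies*
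$$\sup_{\mathbb P}\Pr[\Delta_n>(\underline C-\gamma)\epsilon]\to1.$$

*Proof.* Here $K=4n$. Fix $\xi>0$, and let $I=\mathbb E\,d(r\|q)$ and $M=\lceil e^{K(I+\xi)}\rceil$. Draw independent copies $R_1,\dots,R_M$ of the random set above. Obtain an $n$-set $\Omega_j\subseteq[K]$ from $R_j$ by adding or deleting uniformly random indices, and let $\mathcal A=\{\Omega_1,\dots,\Omega_M\}$. Plant $R=R_J$ with $J$ uniform, so that $|\Omega_J\cap R|=Kq-o_P(K)$. The rule may depend on $\mathcal A$.

We first show that, with probability $1-o(1)$,
$$|\hat\Omega\cap R|\le\pi(\hat\Omega)+\xi K.\tag{10}$$
Let $\ell(R,N)=\Pr[R\mid N]/\Pr[R]$ in the planted model, and let $\Gamma=e^{K(I+\xi/2)}$. The summands of $\log\ell(R,N)$ are i.i.d., are bounded above, and converge in law to a variable of mean $I$. Truncating them from below shows that $\ell(R,N)\le\Gamma$ with probability $1-o(1)$.

For fixed $N$ and $S\subseteq[K]$, put
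$$X_j(S)=\ell(R_j,N)\,\mathbf 1\{\ell(R_j,N)\le\Gamma,\ |S\cap R_j|>\pi(S)+\xi K\}.$$
By a change of measure, the probability that $\ell(R,N)\le\Gamma$ and (10) fails is at most $\mathbb E\max_SM^{-1}\sum_jX_j(S)$, where $N$ is now independent of all the $R_j$. Given $N$, the $X_j(S)$ are independent and lie in $[0,\Gamma]$. Hoeffding's inequality under the posterior bounds their means by $e^{-2\xi^2K}$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb E\max_S\frac1M\sum_jX_j(S)\le\frac\Gamma M\log\sum_S\mathbb Ee^{\sum_jX_j(S)/\Gamma}\le\frac{\Gamma K\log2}M+2e^{-2\xi^2K}\to0.$$
This proves (10).

We next bound $\pi(\Omega_j)$. For $j=J$, it equals $K\mathbb Er^2+o_P(K)$. For $j\ne J$, the set $\Omega_j$ is independent of $N$. Its law is that of $R_j$ conditioned on $|R_j|=n$, an event of probability at least $1/(K+1)$. With $v_i=6\pi_i-3-\log\frac q{1-q}$, we therefore have
$$\mathbb E[e^{v(\Omega_j)}\mid N]\le(K+1)\prod_{i\le K}(1-q+qe^{v_i}).$$
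Moreover,
$$\log(1-q+qe^{v_i})=\pi_iv_i-d(\pi_i\|q)+d(\pi_i\|\varsigma(6\pi_i-3)).$$
The law of large numbers, Markov's inequality and a union bound give $v(\Omega_j)\le\sum_i\pi_iv_i+K(\kappa+2\xi)$ for all $j\ne J$, with probability $1-o(1)$. Since $\sum_i\pi_i=n+o_P(K)$, it follows that, with probability $1-o(1)$,
$$\max_j\pi(\Omega_j)\le K(\mathbb Er^2+\kappa/6+\xi).$$

Combine this with (P), (10) and $q-\mathbb Er^2=\mathrm{mmse}(q,\delta)$. We get $\Delta_n\ge(\underline C-O(\xi))\epsilon$ with probability $1-o(1)$, even if the best rule is used for each realization of the sets $(R_j,\Omega_j)$. Taking $\xi$ small and fixing a suitable realization completes the proof. ∎

### C. No Additional Constraints

Let $\mathcal A$ contain all $n$-subsets of $[p]$, and define
$$\psi(\beta)=\max_a(a+\beta)Q(a),\quad g(q)=\min_\beta\{q\psi(\beta)+(1-q)\psi(-\beta)\},\quad c(\rho)=\sup_{\rho<q<1}\frac{g(q)}{\sqrt q}.\tag{11}$$
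By log-concavity, the first maximum is attained at a unique $a(\beta)>-\beta$, and $\psi'(\beta)=Q(a(\beta))$. Since $\psi>0$ and $\psi(\beta)\to\infty$ as $\beta\to\infty$, a minimizer $\beta(q)$ exists and is bounded on compact subsets of $(0,1)$. The function $g$ is positive and concave, and hence continuous on $(0,1)$. With $a=a(\beta(q))$ and $a'=a(-\beta(q))$, stationarity gives
$$qQ(a)=(1-q)Q(a'),\qquad g(q)=q(a+a')Q(a).\tag{12}$$

**Theorem 3.** *(Exact constant) Let $n\to\infty$, $m/n\to\infty$ and $n/p\to\rho\in[0,1)$. For each $\gamma>0$, count sorting satisfies*
$$\sup_{\mathbb P}\Pr[\Delta_n>(c(\rho)+\gamma)\epsilon]\to0,$$
*and every sequence of rules satisfies*
$$\sup_{\mathbb P}\Pr[\Delta_n>(c(\rho)-\gamma)\epsilon]\to1.$$

*Proof.* We begin with the lower bound. Fix $q\in(\rho,1)$ and use the planted model with $\delta=a+a'$. Let $S=\{i\le K:N_i>\lambda+a'\sqrt\lambda\}$. By (12),
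$$|S|=n+o_P(n),\qquad|S\cap R|=n(1-Q(a))+o_P(n).$$
Since $\pi_i$ increases with $N_i$, we have $\pi(\hat\Omega)\le\pi(S)+o_P(n)$. Given the counts and the randomness of the rule, the events $\{i\in R\}$ are independent with probabilities $\pi_i$. Chebyshev's inequality thus gives $|\hat\Omega\cap R|\le|S\cap R|+o_P(n)$. Some $n$-subset of $[K]$ contains $n-o_P(n)$ elements of $R$, so (P) and (12) yield $\Delta_n/\epsilon\ge g(q)/\sqrt q-o_P(1)$.

For the upper bound, let $N_i$ count the draws of $i$, and set $\lambda_i=m\mu_i$ and $\Lambda=m/n$. Let $\tau\le\Lambda$ be the $n$-th largest count, and let $V=\sum_i(N_i-\lambda_i)^2$, so that $\mathbb EV\le m$. For every real $x$,
$$m\Delta_n=\sum_{i\in\Omega^*\setminus\hat\Omega}(\lambda_i-x)+\sum_{i\in\hat\Omega\setminus\Omega^*}(x-\lambda_i).\tag{13}$$
We compare this with $m\epsilon=\sqrt{nm}$. Fix a small $\xi>0$.

*Case 1 ($\tau<\xi\Lambda$).* Take $x=\tau$. There are at most $2n$ terms, each bounded by $|N_i-\lambda_i|$. A positive term with $\lambda_i>2\xi\Lambda$ has $\lambda_i-N_i>\xi\Lambda$. Such terms total at most $V/(\xi\Lambda)=o_P(\sqrt{nm})$.

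For the others, we use $\mathbb E\sum_{\lambda_i\le2\xi\Lambda}(N_i-\lambda_i)^4\le7\xi m\Lambda$, valid for large $\Lambda$. By the inequalities of Markov and Hölder, they total at most $3\xi^{1/8}\sqrt{nm}$, except with probability $\sqrt\xi$.

*Case 2 ($\tau\ge\xi\Lambda$).* Place a grid of spacing $\xi^2\sqrt\Lambda$ in $[\xi\Lambda,\Lambda]$, starting at $\xi\Lambda$. For each grid point $t$, set
$$K_t=\min\{p,(1+\xi)m/t\},\qquad q_t=n/K_t\ge n/p,\qquad\beta_t=\beta(q_t).$$
The $q_t$ remain in a compact subset of $(0,1)$, so $|\beta_t|+1\le B$ for some $B=B(\xi,\rho)$. Define
$$X_{i,t}=\begin{cases}(\lambda_i-t+\beta_t\sqrt t)_+\,\mathbf 1\{N_i\le t+\xi\sqrt t\},&i\in\Omega^*,\\(t-\beta_t\sqrt t-\lambda_i)_+\,\mathbf 1\{N_i\ge t\},&i\notin\Omega^*.\end{cases}$$
Some grid point satisfies $t\le\tau\le t+\xi\sqrt t$. Taking $x=t-\beta_t\sqrt t$ in (13) gives $m\Delta_n\le\max_t\sum_iX_{i,t}$.

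Fix $L\ge2B$, and let $J_t=\{i:|\lambda_i-t|\le L\sqrt\Lambda\}$. If $i\notin J_t$ and $X_{i,t}>0$, then $|N_i-\lambda_i|\ge L\sqrt\Lambda/2$ and $X_{i,t}\le2|N_i-\lambda_i|$. For every $t$, these terms total at most $4V/(L\sqrt\Lambda)$, whose mean is at most $4\sqrt{nm}/L$.

It remains to bound $S_t=\sum_{i\in J_t}X_{i,t}$. If $J_t\setminus\Omega^*$ is non-empty, then for large $\Lambda$ every $i\in J_t\cup\Omega^*$ has $\lambda_i\ge t/(1+\xi)$. Hence $|J_t\setminus\Omega^*|\le K_t-n$.

By the Berry–Esseen theorem, $(N_i-\lambda_i)/\sqrt t$ is asymptotically standard normal, uniformly in $t$ and $i\in J_t$. Write $z=(\lambda_i-t)/\sqrt t$, which is bounded. Up to $o(1)$, the ratio $\mathbb EX_{i,t}/\sqrt t$ equals
$$(z+\beta_t)_+Q(z-\xi)\le\psi(\beta_t)+\xi\quad(i\in\Omega^*),\qquad(-z-\beta_t)_+Q(-z)\le\psi(-\beta_t)\quad(i\notin\Omega^*).$$
Using $tK_t\le(1+\xi)m$, we obtain
$$\mathbb ES_t\le\sqrt t\,\big(K_tg(q_t)+\xi n+o(n)\big)\le\big(\sqrt{1+\xi}\,c(\rho)+\xi+o(1)\big)\sqrt{nm}.$$

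The terms inside $\Omega^*$ have non-positive covariances, as do those outside it. Thus $\operatorname{Var}S_t\le2\sum_{i\in J_t}\mathbb EX_{i,t}^2=O(\Lambda|J_t|)$. Only $O(n)$ indices belong to any $J_t$, and each belongs to $O(1)$ of them. Hence $\sum_t\operatorname{Var}S_t=O(m)$, and
$$\max_t|S_t-\mathbb ES_t|=O_P(\sqrt m)=o_P(\sqrt{nm}).$$
Choosing $\xi$ small and then $L$ large completes the proof. ∎

Numerically, $c(\rho)\approx0.276$ for $\rho$ up to about $0.24$, while $c(1/2)=\sqrt2\,\psi(0)\approx0.240$. At a sampling rate of $6.25\%$, a small loss $\Delta$ therefore requires about $0.076\,n/\Delta^2$ training signals in the worst case, and this many suffice. The bound (1) calls for about $7.5\,n/\Delta^2$.

### D. Empirical Risk Minimization

**Theorem 4.** *(Suboptimality of ERM) Let $n\to\infty$, $m/n\to\infty$ and $p\ge10n$. There are constraint sets and distributions for which ERM has $\Delta_n>0.57\epsilon$ with probability tending to one. Without constraints, there are distributions for which it has $\Delta_n>0.385\epsilon$ with probability tending to one.*

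*Proof.* Fix $\nu\in\{5,9\}$ and $b>0$. Let $K=\nu n$, let $\Omega_0$ be an $n$-set disjoint from $[K]$, and let $\lambda$ solve $K\lambda+n(\lambda+b\sqrt\lambda)=m$. Let $\boldsymbol\Psi\mathbf x$ equal $\mathbf e_i$ with probability $\lambda/m$ for each $i\in[K]$, and equal $\mathbf 1_{\Omega_0}/\sqrt n$ otherwise. Every $n$-subset of $[K]$ then has loss
$$nb\sqrt\lambda/m=(1+o(1))\,b\epsilon/\sqrt{1+\nu}.$$

All indices in $\Omega_0$ have the same total training energy, namely $\lambda+(b+o_P(1))\sqrt\lambda$. On $[K]$, the total energies $N_i$ are multinomial counts. By the central limit theorem and their non-positive covariances, the empirical distribution of $(N_i-\lambda)/\sqrt\lambda$ converges in probability to the standard normal law.

For the first claim, take $\nu=5$ and $b=1.399$, and let $\mathcal A$ consist of $\Omega_0$ and all $n$-subsets of $[K]$. The $n$ largest standardized counts have average at least $5\varphi(Q^{-1}(1/5))-o_P(1)$, and $5\varphi(Q^{-1}(1/5))>b$. Hence ERM rejects $\Omega_0$, and $b/\sqrt6>0.57$.

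For the second claim, take $\nu=9$ and $b=1.22$. Since $Q(b)>1/9$, more than $n$ indices of $[K]$ outrank those in $\Omega_0$. Hence $\hat\Omega\subseteq[K]$, and $b/\sqrt{10}>0.385$. ∎

The separation from our rules does not depend on numerical optimization. We have already seen that $C_*\le1/2$. Also, (12) gives $q\le Q(a')/Q(a)$, so the log-concavity of $Q$ yields
$$\frac{g(q)}{\sqrt q}\le(a+a')\sqrt{Q(a)Q(a')}\le2\psi(0)<0.34.$$

In these examples, ERM prefers indices with volatile energy to slightly better indices with steady energy. Index draws remove this asymmetry, because indices with equal mean energy then have identically distributed counts.

## IV. Conclusion and Discussion

We have determined the leading constant of the generalization error in learning-based subsampling exactly in the unconstrained case, and to within two percent for the worst constraint set. In the worst case, ERM needs nearly twice as many training signals as an optimal rule in the first setting, and more than twice as many in the second.

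Some questions remain open. We have not closed the gap between $\underline C$ and $C_*$, and the exact constants for particular families, such as wavelet trees, may be smaller than both. Count sorting has essentially the same cost as the sorting procedure of [1], but Algorithm 1 uses a minimax rule and exponentially many candidates. An efficient rule with the same guarantee, given an optimization oracle for $\mathcal A$, would be of interest.
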